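# Finite-Time Ruin in the Cramér–Lundberg Model: A Distribution-Free Corrected Diffusion Approximation and the Extremal Claim Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability of ruin before a finite horizon in the Cramér–Lundberg model, with initial surplus $x>0$ and claim size $Y$. First, we prove that the diffusion approximation with one correction term has error at most $C\,\mathbb E(Y^4)/\big(x^2\,\mathbb E(Y^2)\big)$, with $C$ an absolute constant. This holds for every horizon, every non-negative loading, and every claim distribution with four moments, discrete or not.

Second, we take claims with six moments, and horizons and loadings on the diffusion scale. The error left after two corrections then equals, up to $O(x^{-3})$, an explicit multiple of the corresponding error for a stop-loss premium. In Iglehart's $n$-scaled model, this gives the expansion through order $n^{-1}$, which contains a periodic term when the claims lie on a lattice.

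Third, we take claims on a bounded interval whose first $m\ge2$ moments are a prescribed interior point of the moment space. For fixed surplus and horizon, we find the largest and smallest ruin probabilities in the scaled model up to $o(n^{-1})$. For $m\ge4$, both extremes are approached by laws that converge to the coarsest lattice compatible with the moments. Consequently, no approximation based on finitely many moments has error $o(n^{-1})$ for all claim distributions.

## 1. Introduction

Finite-time ruin probabilities are rarely available in closed form. Since Iglehart [14] and Grandell [13], they have been approximated by the passage probabilities of Brownian motion. In Iglehart's scaling, claims arrive $n$ times as often and are $\sqrt n$ times smaller. Cohen and Young [7] proved that the error for the infinite horizon is $O(n^{-1/2})$, and they proposed the finite horizon as the next problem. We address two questions for that problem. How accurately do moments of the claim size determine the probability of ruin? Which claim distributions are the worst and the best?

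The first question belongs to the theory of boundary crossing. For random walks, Nagaev [19] obtained the rate $n^{-1/2}$; see Denisov, Tarasov, and Wachtel [8] for recent refinements. Borovkov [5] and Nagaev [20] obtained asymptotic expansions under smoothness or lattice assumptions on the steps. Siegmund [22] introduced corrected diffusion approximations, and Asmussen [2] brought them to risk theory. His finite-time formula comes from a formal inversion of a Laplace transform; see Section V.6 of [3]. The closest result to our first theorem that we know is due to Malinovskii and Malinovskii [18]. For a fixed compound renewal model with bounded densities, they obtain an error of order $x^{-2}$ up to a logarithmic factor.

Theorem 4.1 requires neither a density nor an exponential moment, has no logarithm, and has an absolute constant. It has no analogue for the distribution function of the aggregate claims, whose one-term Edgeworth expansion has an error of order $n^{-1/2}$ for lattice claims (Esseen [10]). The reason is that we can apply Esseen's smoothing inequality to the *time* of ruin, which is spread over a range of order $x^2$.

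For the infinite horizon, corrected diffusion approximations continue to all orders (Blanchet and Glynn [4]). For a finite horizon, we find an arithmetic obstruction at order $n^{-1}$. Theorem 4.2 expresses it through a single stop-loss premium, uniformly over claim distributions with a bounded standardized sixth moment. Corollary 4.1 evaluates it for a fixed distribution.

The second question, for two moments and the infinite horizon, is Schmitter's problem; see Brockett, Goovaerts, and Taylor [6], Kaas [15], De Vylder, Goovaerts, and Marceau [9], and Albrecher and Araujo-Acuna [1]. The natural candidates in such problems are the principal representations of Chebyshev and Markov [16], which have the fewest possible atoms. Theorem 5.1 solves the finite-horizon problem up to $o(n^{-1})$, for bounded claims and any number of moments. With four or more moments, the answer is governed by the span of a lattice and not by the number of atoms.

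Section 2 presents the model and two lemmas. Section 3 defines the scaled model and the correction terms. Section 4 proves the error bounds, Section 5 treats the extremal problem, and Section 6 concludes. Two calculations are deferred to the appendices.

## 2. Classical risk model and two lemmas

### 2.1 Cramér–Lundberg model

The surplus at time $t$ is
$$X_t=x+ct-\sum_{i=1}^{N_t}Y_i ,$$
in which $N$ is a Poisson process with rate $\lambda$. The claims are independent copies of a random variable $Y\ge0$ with law $F$, independent of $N$, and $0<\mathbb E(Y^4)<\infty$. The premium rate is $c=(1+\theta)\lambda\mathbb EY$ with $\theta\ge0$.

We choose the unit of time so that $\lambda\mathbb E(Y^2)=2$. This loses no generality: in any other unit, the horizon $T$ corresponds to $t=\lambda\mathbb E(Y^2)T/2$. With $\tau=\inf\{t:X_t<0\}$, define
$$\psi(x,t)=\mathbb P(\tau\le t),\qquad \chi(x,t)=\mathbb E\max(-X_t,0).$$
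Thus, $\chi$ is the stop-loss premium of the aggregate claims at the retention $x+ct$. Set
$$\gamma=\frac{2\theta\,\mathbb EY}{\mathbb E(Y^2)},\quad \alpha=\frac{\mathbb E(Y^3)}{3\,\mathbb E(Y^2)},\quad \beta=\frac{\mathbb E(Y^4)}{12\,\mathbb E(Y^2)},\quad \ell^2=\frac{\mathbb E(Y^4)}{\mathbb E(Y^2)},\quad L^4=\frac{\mathbb E(Y^6)}{\mathbb E(Y^2)}.$$
Jensen's inequality gives $3\alpha\le\ell\le L$.

Let $\Pi=\lambda F$. Then $\mathbb Ee^{s(X_t-x)}=e^{t\Psi(s)}$, in which
$$\Psi(s)=\gamma s+\int(e^{-sy}-1+sy)\,\Pi(dy)=\gamma s+s^2-\alpha s^3+\beta s^4+o(s^4).$$
We write $\Psi[s_0,\dots,s_j]$ for the divided differences of $\Psi$.

We use the following standard facts; see Chapters 3 and 8 of Kyprianou [17]. For $\operatorname{Re}q>0$, the equation $\Psi(s)=q$ has exactly one root $\Phi=\Phi(q)$ with positive real part. The function $\Phi$ is the Laplace exponent of a subordinator. It is continuous on $\operatorname{Re}q\ge0$, and $\Phi(0)=0$. The function $v(q,x)=\mathbb E(e^{-q\tau};\tau<\infty)$ is continuous in $x>0$, and for $\operatorname{Re}s>0$,
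$$\int_0^\infty e^{-sx}v(q,x)\,dx=\frac1s+\frac{q}{\Psi(s)-q}\Big(\frac1s-\frac1\Phi\Big)=\frac{\Psi[0,s,\Phi]}{\Psi[s,\Phi]}.\tag{2.1}$$
If $\gamma>0$, the maximal loss $\sup_t(x-X_t)$ has Laplace transform $\gamma s/\Psi(s)$, and hence second moment $2/\gamma^2+2\alpha/\gamma$. In that case, (2.1) extends by continuity to imaginary $s$ and $q$ wherever $\Psi[s,\Phi]\ne0$.

### 2.2 Two lemmas

The letter $C$ denotes a positive constant that may change from line to line. It is absolute until Section 4.2. Define
$$J(\xi)=\gamma+\int\min(|\xi|y^2,y)\,\Pi(dy),\qquad V(\xi)=\int(1-\cos\xi y)\,\Pi(dy).$$
Part (a) of the first lemma takes the place of a smoothness assumption on $F$.

**Lemma 2.1.** *(a) For real $\xi$,*
$$|\Psi'(i\xi)|\le2J(\xi),\qquad|\Psi(i\xi)|\ge|\xi|J(\xi)/C,\qquad J(\xi)\ge\min\big(|\xi|,1/(2\ell)\big).$$
*(b) $V(\xi)\ge\xi^2/2$ for $|\xi|\le1/\ell$. Moreover, $\int_Ie^{-a\sqrt{V(\xi)}}d\xi\le C/a$ for every $a>0$ and every interval $I$ of length at most $1/\ell$.*

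*Proof.* (a) The first bound follows from $\Psi'(i\xi)=\gamma+\int y(1-e^{-i\xi y})\Pi(dy)$. With $u=|\xi|y$,
$$|\operatorname{Re}\Psi(i\xi)|+|\operatorname{Im}\Psi(i\xi)|=\gamma|\xi|+\int(1-\cos u+u-\sin u)\,\Pi(dy).$$
The integrand is at least $\min(u^2,u)/C$, which gives the second bound. For the third, $J$ increases in $|\xi|$, and $\int_{y\le1/|\xi|}y^2\Pi(dy)\ge2-2\ell^2\xi^2$.

(b) We have $V(\xi)\ge\xi^2-\ell^2\xi^4/12$. Since $\sqrt{2V(\xi)}$ is the norm of $1-e^{i\xi y}$ in $L^2(\Pi)$, the even function $\sqrt V$ is subadditive. If $\xi_0$ minimizes $V$ on the closure of $I$, then $2\sqrt{V(\xi)}\ge\sqrt{V(\xi-\xi_0)}\ge|\xi-\xi_0|/\sqrt2$ on $I$. ∎

The second lemma is Esseen's smoothing inequality; see [10], Section XVI.3 of [11], and Chapter V of [21].

**Lemma 2.2.** *Let $G_1$ be bounded and non-decreasing. Let $G_2$ have bounded variation and Lipschitz constant $B$, and suppose $G_1(\pm\infty)=G_2(\pm\infty)$. Then, for every $\Omega>0$,*
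$$\sup|G_1-G_2|\le C\int_{-\Omega}^{\Omega}\Big|\int e^{-i\omega t}\,d(G_1-G_2)(t)\Big|\frac{d\omega}{|\omega|}+\frac{CB}{\Omega}.$$

## 3. Scaled model and diffusion approximation

Let $Q$ be the standard normal survival function, and let
$$g(x,t)=(4\pi t)^{-1/2}e^{-(x+\gamma t)^2/(4t)}.$$
The diffusion approximation replaces $X$ by a Brownian motion with drift $\gamma$ and variance $2t$. Its probability of ruin, and the first correction to it, are
$$\psi_D(x,t)=Q\Big(\frac{x+\gamma t}{\sqrt{2t}}\Big)+e^{-\gamma x}Q\Big(\frac{x-\gamma t}{\sqrt{2t}}\Big),$$
$$\psi_{(1)}(x,t)=\gamma(\gamma x-1)e^{-\gamma x}Q\Big(\frac{x-\gamma t}{\sqrt{2t}}\Big)+\Big(\frac{x^2}{2t}+\frac{3\gamma x}2-2\Big)g(x,t).\tag{3.1}$$

Write $w=\sqrt{\gamma^2+4q}$, $r=(w+\gamma)/2$, and $p_0=(w-\gamma)/2$, so that $\gamma s+s^2-q=(s+r)(s-p_0)$. Appendix A shows that the Laplace–Stieltjes transforms of $\psi_D$ and $\psi_{(1)}$ in $t$ are
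$$v_0=e^{-rx},\qquad v_1=\Big(\frac{xr^3}{w}-r\Big)e^{-rx},$$
and that
$$\psi_D\le e^{-\gamma x},\quad|\psi_{(1)}|\le\frac Cxe^{-\gamma x/4},\quad|\partial_t\psi_D|\le\frac C{x^2},\quad|\partial_t\psi_{(1)}|\le\frac C{x^3}.\tag{3.2}$$

The second-order corrections $\psi_{(2)}$ and $\psi_{(3)}$ vanish at $t=0$ and have the Laplace–Stieltjes transforms
$$v_2=\Big[\frac{r^3}w+r(r+\gamma)+x\Big(\frac{r^6}{w^3}-\frac{3r^5}{w^2}-\frac{r^4}{w}\Big)+\frac{x^2r^6}{2w^2}\Big]e^{-rx},\qquad v_3=\Big[\frac{xr^4}{w}-r(r+\gamma)\Big]e^{-rx}.$$
These transforms decay faster than any power of $|q|$ on $\operatorname{Re}q\ge1/2$, so they define smooth functions of $(x,t,\gamma)$. Let $\chi_D$ be the stop-loss premium of the diffusion, so that $\partial_x^2\chi_D=g$. Define
$$\psi^{[2]}=\psi_D+\alpha\psi_{(1)}+\alpha^2\psi_{(2)}+\beta\psi_{(3)},\qquad\chi^{[2]}=\chi_D-\alpha t\,\partial_xg+\beta t\,\partial_x^2g+\tfrac12\alpha^2t^2\,\partial_x^4g.$$
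The function $\chi^{[2]}$ is the usual Edgeworth approximation of $\chi$.

The $n$-scaled model has Poisson rate $n\lambda$, claims $Y/\sqrt n$, and premium rate $c_n=(\sqrt n+\theta)\lambda\mathbb EY$. We mark its quantities with a subscript $n$. The scaling preserves $\gamma$ and the unit of time, divides $\alpha$, $\ell$, and $L$ by $\sqrt n$, and divides $\beta$ by $n$. Thus,
$$\psi_n^{[2]}=\psi_D+\frac{\alpha\psi_{(1)}}{\sqrt n}+\frac{\alpha^2\psi_{(2)}+\beta\psi_{(3)}}n.$$

**Example 3.1.** Let $Y\equiv1$, $\theta=0$, $x=1$, and $t=1/2$. The exact values below are finite Poisson sums. The last column includes the periodic term of Corollary 4.1, which has the same order as the second correction.

| $n$ | $\psi_n$ | $\psi_D$ | one correction | $\psi_n^{[2]}$ | with periodic term |
|---|---|---|---|---|---|
| 4 | 0.2901 | 0.3173 | 0.2770 | 0.2837 | 0.2938 |
| 9 | 0.2970 | 0.3173 | 0.2904 | 0.2934 | 0.2979 |

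## 4. Asymptotic analysis

### 4.1 The first correction

We begin with the characteristic function of the time of ruin. Let $d(\omega)$ be the value of $v-v_0-\alpha v_1$ at $q=i\omega$.

**Proposition 4.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\ell=1$, $x\ge1$, and $0<\gamma\le\varepsilon_0$, then $|d(0)|\le Cx^{-2}$, and*
$$|d(\omega)-d(0)|\le Cx^{-2}|\omega|^{1/2}/\gamma\qquad\text{for }|\omega|\le\gamma^2/8,\tag{4.1}$$
$$|d(\omega)|\le Cx^{-2}\min\big\{(|\omega|x^2)^{1/4},(|\omega|x^2)^{-1/2}\big\}\qquad\text{for }\gamma^2/8\le|\omega|\le\varepsilon_0^2.\tag{4.2}$$

*Proof.* We fix a small absolute constant $\delta>0$ and then take $\varepsilon_0$ much smaller than $\delta$. On $\operatorname{Re}s\ge0$,
$$\Psi(s)=\gamma s+s^2-\alpha s^3+\Theta(s),\qquad|\Theta^{(j)}(s)|\le2|s|^{4-j}\quad(0\le j\le4).$$

*Step 1: the transform in $x$.* Let $s=i\xi$, and let $p$ range over the convex set
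$$\mathcal P=\{p:\operatorname{Re}p\ge0,\ |\arg(\gamma+p)|\le\pi/3,\ |\gamma+p|\le3\varepsilon_0\},$$
which contains $0$. Put $k=|\gamma+p|$. Then $k\ge\max(\gamma,|p|)$ and $|s+\gamma+p|\ge(k+|\xi|)/C$. Define
$$A=\Psi[0,p],\qquad D=s+A\big(1+\alpha(s+p)\big),\qquad\mathcal E(\xi,p)=\frac{\Psi[0,s,p]}{\Psi[s,p]}-\frac1D.$$
Note that $A=\gamma+p+O(|p|^2)$ and $\partial_pA=O(1)$. We claim that
$$|\partial_\xi^2\mathcal E|\le\frac{Ck}{(k+|\xi|)^2},\qquad|\partial_\xi^3\mathcal E|+|\partial_p\partial_\xi^2\mathcal E|\le\frac C{(k+|\xi|)^2}\Big(1+\frac k{|p|+|\xi|}\Big).\tag{4.3}$$
In proving this, we consider only derivatives that involve $\partial_p$ at most once.

Suppose first that $|\xi|\le\delta$, and put $u=|\xi|+|p|$. The derivatives of order $j\le3$ of $\Theta[s,p]=\int_0^1\Theta'(as+(1-a)p)\,da$ are $O(u^{3-j})$. Also,
$$\Theta[0,s,p]=\frac{\Theta[s,p]-\Theta[0,p]}s=\frac{\Theta[s,p]-\Theta[0,s]}p.$$
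Using the expression with the larger denominator, we see that the derivatives of $\Theta[0,s,p]$ of order $j\le3$ are $O(u^{2-j})$. Because $\Psi[0,s,p]=1-\alpha(s+p)+\Theta[0,s,p]$, the same bounds hold for
$$\phi=\frac1{\Psi[0,s,p]}-1-\alpha(s+p).$$
The identity $\Psi[s,p]=A+s\Psi[0,s,p]$ gives
$$\mathcal E=-\frac{A\phi}{D(D+A\phi)}.$$
Both factors in the denominator equal $s+\gamma+p+O(\delta k)$, so their moduli are at least $(k+|\xi|)/C$. The derivatives of their reciprocals are $O((k+|\xi|)^{-1-j})$ in orders $j\le2$, and $O((k+|\xi|)^{-3}u^{-1})$ in order three. The product rule now gives (4.3).

Suppose next that $|\xi|\ge\delta$. Subtracting $1/s$ from each term of $\mathcal E$ gives
$$\mathcal E=A\Big[\frac{1+\alpha(s+p)}{sD}-\frac{1-p/s}{\Psi(s)-\Psi(p)}\Big].$$
Since $\Psi(p)=O(\varepsilon_0^2)$, Lemma 2.1(a) gives $|\Psi(s)-\Psi(p)|\ge|\xi|J/C$ and $|\Psi'(s)|\le2J$, with $J\ge\delta$. Also, $|\Psi''|\le2$ and $|\Psi'''|\le2$. Hence the first three $\xi$-derivatives of the bracket are $O(\xi^{-2})$, and so is its derivative $\partial_p\partial_\xi^2$. This completes the proof of (4.3). It also shows that $\partial_\xi\mathcal E\to0$ as $|\xi|\to\infty$.

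*Step 2: inversion.* Define
$$e(p)=-\frac1{2\pi x^2}\int e^{i\xi x}\,\partial_\xi^2\mathcal E(\xi,p)\,d\xi.$$
The first bound in (4.3) gives $|e(p)|\le Cx^{-2}$. Since $\int\partial_\xi^2\mathcal E\,d\xi=0$, we may replace $e^{i\xi x}$ by $e^{i\xi x}-1$, whose modulus is at most $2|\xi x|^{1/2}$. Alternatively, we may integrate by parts once more. The second bound in (4.3) has integral at most $C(k|p|)^{-1/2}$, because $|p|+|\xi|\ge|p\xi|^{1/2}$. Therefore,
$$|e(p)|\le\frac C{x^2}\min\Big\{1,\ (kx)^{1/2},\ \frac1{x(k|p|)^{1/2}}\Big\},\qquad|e(p)-e(0)|\le\frac C{x^2}\Big(\frac{|p|}\gamma\Big)^{1/2}.\tag{4.4}$$
For the last inequality, integrate the bound on $\partial_p\partial_\xi^2\mathcal E$ along the segment from $0$ to $p$, on which $k\ge\gamma$.

*Step 3: the root.* Let $q=i\omega$ with $|\omega|\le\varepsilon_0^2$, and take $p=\Phi(q)$. We have $|\arg r|\le\pi/4$ and $|p_0|=|q|/|r|\le|r|$. Both $|r|$ and $|w|$ are comparable to $\gamma+|q|^{1/2}$. The equation $\Psi(p)=q$ reads
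$$(p-p_0)(p+r)=\alpha p^3-\Theta(p).$$
The right side has modulus at most $|p|^3/3$, and $|p+r|\ge(|p|+|r|)/C$. Thus, $|p-p_0|\le C|p|^2$, and continuity from $q=0$ gives $|p|\le2|p_0|$. Substituting back,
$$p=p_0+\frac{\alpha p_0^3}w+O(|p_0|^3),\qquad A=r+\frac{\alpha p_0^3}w-\alpha p_0^2+O(|p_0|^3).\tag{4.5}$$
In particular, $p\in\mathcal P$, $k$ is comparable to $|r|$, and $|p|$ is comparable to $|p_0|$. By (2.1) and Fourier inversion,
$$v(q,x)=\tilde v+e(p),\qquad\tilde v=\frac1{1+\alpha A}\exp\Big(-\frac{A(1+\alpha p)}{1+\alpha A}\,x\Big).$$

Let $\bar v$ be the result of dropping the remainders of (4.5) in $\tilde v$. Then
$$|\tilde v-\bar v|\le C|p_0|^3xe^{-|r|x/C}\le Cx^{-2}|p_0/r|^3(|r|x)^3e^{-|r|x/C}.\tag{4.6}$$
Because $(p_0^3+r^3)/w=p_0^2+\gamma r$, the prefactor of $\bar v$ is $1-\alpha r+O(|r|^2)$ and its decay rate is $r-\alpha r^3/w+O(|r|^3)$. Hence
$$|\bar v-v_0-\alpha v_1|\le C|r|^2e^{-|r|x/C}.\tag{4.7}$$
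The function $\bar v-v_0-\alpha v_1$ is analytic on the complex disc $|q|\le\gamma^2/8$, and (4.7) holds there too. By Schwarz's lemma, it differs from its value at $0$ by at most $Cx^{-2}|q|/\gamma^2$.

For $|\omega|\le\gamma^2/8$, we have $|p|\le C|\omega|/\gamma$. For $|\omega|\ge\gamma^2/8$, both $k$ and $|p|$ are comparable to $|\omega|^{1/2}$. The proposition now follows from (4.4), (4.6), and (4.7). ∎

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every claim distribution with $0<\mathbb E(Y^4)<\infty$, every $\theta\ge0$, and every $x>0$,*
$$\sup_{t>0}\big|\psi(x,t)-\psi_D(x,t)-\alpha\psi_{(1)}(x,t)\big|\le\frac C{x^2}\,\frac{\mathbb E(Y^4)}{\mathbb E(Y^2)}.$$

*Proof.* By changing the unit of money, and that of time accordingly, assume $\ell=1$. The case $\theta=0$ follows by letting $\theta\downarrow0$, so assume $\gamma>0$.

If $x<1$, the claim follows from (3.2). If $\gamma>\varepsilon_0$, Markov's inequality gives $\psi\le(2/\gamma^2+2\alpha/\gamma)/x^2\le C/x^2$, and (3.2) bounds the other two terms in the same way.

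In the remaining case, let $G$ be the gamma distribution function with transform $(1+q/\gamma^2)^{-2}$. Apply Lemma 2.2 with
$$G_1=\psi(x,\cdot),\qquad G_2=\psi_D+\alpha\psi_{(1)}+d(0)G,\qquad\Omega=\varepsilon_0^2,$$
extending all functions by zero to $t\le0$. The limits at infinity agree by the definition of $d(0)$, and $B\le C/x^2$ by (3.2). By Proposition 4.1,
$$\int_{-\Omega}^\Omega\big|d(\omega)-d(0)(1+i\omega/\gamma^2)^{-2}\big|\frac{d\omega}{|\omega|}\le\frac C{x^2}.$$
Since $|d(0)G|\le C/x^2$, the theorem follows. ∎

**Remark 4.1.** In the scaled model, the bound is $C\ell^2/(nx^2)$. By the usual duality [3], it also applies to the probability that the workload of an initially empty M/G/1 queue exceeds $x$ at time $t$.

### 4.2 The second correction

At the next order, high frequencies contribute to both $\psi$ and $\chi$. We show that their leading contributions cancel in $t\psi+x\chi$.

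Fix $K\ge1$; constants in this subsection may depend on $K$. Until Theorem 4.2, assume that $\varepsilon>0$ is sufficiently small and that
$$x=1,\qquad\gamma\le2K,\qquad L\le\varepsilon,\qquad Y\le\varepsilon^{1/6}.\tag{4.8}$$
Put $\Lambda=\log^2(1/\varepsilon)$. The function $\Psi$ is entire, and $|\Psi^{(j)}|\le C\varepsilon^{j-2}$ on $\operatorname{Re}s\ge-2\Lambda^2$ for $2\le j\le5$. We call a quantity *negligible* if it is $O(\varepsilon^j)$ for every $j$.

**Lemma 4.1.** *Let $\operatorname{Re}q\ge1/2$. The equation $\Psi(z)=q$ has at most one root $z=-\rho+i\xi$ with $0\le\rho\le\Lambda$. If it exists, then, with $\zeta=\Phi(q)-z$ and $M=\Psi[z,z,\Phi]$,*
$$1+V(\xi)\le C\rho^2,\qquad\rho\le-\operatorname{Re}\Psi'(z)\le|\Psi'(z)|\le C\rho,\qquad\rho\le|\zeta|\le C\rho,\qquad M=1+O(\varepsilon\rho).$$
*Moreover, $z$ and $\Phi$ are the only roots within distance $\Lambda^2$ of $z$. Distinct values of $q$ on the line $\operatorname{Re}q=1$ give distinct values of $\xi$.*

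*Proof.* Let $z$ be such a root. Then
$$\tfrac12\le\operatorname{Re}\Psi(z)=\Psi(-\rho)-\int e^{\rho y}(1-\cos\xi y)\,\Pi(dy)\le C\rho^2-V(\xi).$$
This is the first bound. It implies that $1-e^{-zy}$ has norm $O(\rho)$ in $L^2(\Pi)$. The Cauchy–Schwarz inequality then gives $\Psi'(z)=O(\rho)$ and $\Psi''(z)=2+O(\varepsilon\rho)$. Therefore, for $|u|\le\Lambda^2$,
$$\Psi(z+u)-q=u\big\{\Psi'(z)+u\big(1+O(\varepsilon\rho+\varepsilon|u|)\big)\big\}.\tag{4.9}$$
By Rouché's theorem, the expression in braces has exactly one zero in this disc, namely $u_0=-\Psi'(z)(1+O(\varepsilon\rho))$.

At $u=\rho$, the left side of (4.9) has real part at most $-1/2$. Hence $-\operatorname{Re}\Psi'(z)\ge\rho+1/(3\rho)$, and so $\operatorname{Re}u_0>\rho$. Thus, $z+u_0$ is the root in the right half-plane, and $\zeta=u_0$. This proves the displayed bounds. A second root in the strip would also lie within $C\Lambda$ of $\Phi$, which the count of zeros excludes.

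Finally, $a\mapsto\operatorname{Re}\Psi(-a+i\xi)$ has second derivative $2+O(\varepsilon\Lambda)$ on $[0,\Lambda]$ and is non-positive at $0$. It takes the value $1$ at most once, so $\xi$ determines $z$, and hence $q$. ∎

Let $H(t)=t\psi(1,t)+\chi(1,t)$ and $H^{[2]}(t)=t\psi^{[2]}(1,t)+\chi^{[2]}(1,t)$. A hat denotes the ordinary Laplace transform in $t$. Thus, $\hat H=-\partial_q(v/q)+\hat\chi$.

**Proposition 4.2.** *Under (4.8),*
$$\int_{|\omega|\le\varepsilon^{-3}}\big|\hat H(1+i\omega)-\hat H^{[2]}(1+i\omega)\big|\,d\omega\le C\varepsilon^3.$$

*Proof.* Let $q=1+i\omega$. We have $1/C\le\Phi(1)\le2$, because $s^2-\alpha s^3\le\Psi(s)\le\gamma s+s^2$ for $s\ge0$. Since $\Phi$ is the exponent of a subordinator, $|\Phi(q)|\ge\Phi(1)$ and $|\Phi'(q)|\le\Phi'(1)\le2$.

*Step 1: reduction to a residue.* Choose $\Lambda_1\in\{\Lambda/4,\Lambda/2\}$ at distance at least $\Lambda/8$ from $\rho$, if the root of Lemma 4.1 exists. Then $|\Psi(s)-q|\ge1/2$ on the line $\operatorname{Re}s=-\Lambda_1$. Otherwise, Lemma 4.1 applied to the value $\Psi(s)$ would give $|\Psi'(s)|\ge\Lambda_1$. Rouché's theorem would then produce a root of $\Psi=q$ within distance $1$ of $s$.

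Recover $v(q,1)$ from (2.1) by inversion along $\operatorname{Re}s=1$. Integrate by parts once, so that (2.1) is replaced by minus its $s$-derivative; this does not change any residue. For a small $s_0>0$, we also have
$$\hat\chi(q)=\frac1{2\pi i}\int_{\operatorname{Re}s=-s_0}\frac{e^s\,ds}{s^2(q-\Psi(s))},\tag{4.10}$$
because the same contour integral of $e^{sy}/s^2$ equals $\max(-y,0)$.

If $|\operatorname{Re}s|\le\Lambda$ and $\eta=\operatorname{Im}s$ satisfies $|\eta|\ge\varepsilon^{-3}$, then Lemma 2.1(a) and $|\Psi''|\le C$ give
$$|\Psi'(s)|\le CJ(\eta),\qquad|\Psi(s)-q|\ge|\eta|J(\eta)/C.$$
In this range, both integrands and their $q$-derivatives are $O(|e^s|\eta^{-2})$. We may therefore move both contours to $\operatorname{Re}s=-\Lambda_1$. On the rest of that line, these functions are bounded by $\varepsilon^{-C}e^{-\Lambda/4}$. Hence the new integrals and their $q$-derivatives are negligible.

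If no root is crossed, $\hat H(q)$ is negligible. Otherwise, $\Psi[z,\Phi]=0$ gives $\Psi'(z)=-\zeta M$. The residues for $v/q$ and $\hat\chi$ are $Re^z$ and $e^z/(z^2\zeta M)$, in which $R=-1/(z\Phi M)$. Since $dz/dq=-1/(\zeta M)$, we obtain, up to a negligible error,
$$\hat H(q)=e^z\Big[-\frac{dR}{dq}+\frac1{\zeta M}\Big(\frac1{z^2}-\frac1{z\Phi M}\Big)\Big].\tag{4.11}$$
Note that $dz/dq=O(1)$ and $dM/dq=O(\varepsilon)$. In particular, the right side of (4.11) is always $O(e^{-\rho})$.

*Step 2: low frequencies.* For $|\omega|\le\Lambda^{3/2}$, the root exists, is close to $-r$, and is crossed. Appendix B shows that (4.11) differs from $\hat H^{[2]}(q)$ by at most $C\varepsilon^3|q|^Ce^{-\operatorname{Re}r}$. This range contributes $O(\varepsilon^3)$.

*Step 3: high frequencies.* For $|\omega|>\Lambda^{3/2}$, the transform $\hat H^{[2]}$ is negligible. If the root has $|\xi|\le1/\varepsilon$, then Lemmas 2.1(b) and 4.1 give $|z|\le C\rho$. Hence $|q|\le C\rho^2$, and (4.11) is negligible too.

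It remains to consider $|\xi|>1/\varepsilon$. Here $\Phi/z=1+O(\varepsilon\rho)$, $M=1+O(\varepsilon\rho)$, and $dR/dq=O(\varepsilon|R|)$. The two fractions in parentheses in (4.11) therefore cancel to leading order, and (4.11) is $O(\varepsilon\xi^{-2}e^{-\rho})$.

By Lemma 4.1, the map $\omega\mapsto\xi$ is one-to-one, and
$$|d\xi/d\omega|=|\operatorname{Re}(1/\Psi'(z))|\ge1/(C\rho).$$
Thus, these frequencies contribute at most
$$C\varepsilon\int_{|\xi|>1/\varepsilon}\xi^{-2}e^{-\sqrt{V(\xi)}/C}\,d\xi\le C\varepsilon\sum_{j\ge1}(j/\varepsilon)^{-2}\le C\varepsilon^3,$$
by Lemma 2.1(b) applied to intervals of length $1/\varepsilon$. ∎

We now drop assumption (4.8).

**Theorem 4.2.** *For each $K\ge1$, there is a constant $C_K$ such that, if $\mathbb E(Y^6)<\infty$, $0\le\gamma x\le K$, and $K^{-1}\le t/x^2\le K$, then*
$$\Big|\psi(x,t)-\psi^{[2]}(x,t)+\frac xt\big(\chi(x,t)-\chi^{[2]}(x,t)\big)\Big|\le C_K\Big(\frac Lx\Big)^3.$$

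*Proof.* Take $x=1$ and $\varepsilon=L$. The left side is at most $C(1+\varepsilon^2)$, so we may assume that $\varepsilon$ is small.

Delete every claim larger than $\varepsilon^{1/6}$, and keep the premium rate. We have
$$\int_{y>\varepsilon^{1/6}}y^j\,\Pi(dy)\le2\varepsilon^3\qquad(0\le j\le4).$$
Hence $\psi$ and $\chi$ change by $O(\varepsilon^3)$. After the unit of time is restored, $t$, $\gamma$, $\alpha$, and $\beta$ also change by $O(\varepsilon^3)$, and so do $\psi^{[2]}$ and $\chi^{[2]}$. The value of $L$ does not increase. Thus, we may assume (4.8).

By Jensen's inequality, $\chi(1,t)+\gamma t$ is non-decreasing in $t$, and so is $H(t)+\gamma t$. Also, $0\le H(t)\le t+\sqrt{2t}$. For $t>0$, set
$$G_1(t)=\int_0^te^{-u}\,d\big(H(u)+\gamma u\big),\qquad G_2(t)=G_1(t)-e^{-t}\big(H(t)-H^{[2]}(t)\big).$$
The decay of $\hat H^{[2]}$ on $\operatorname{Re}q=1/2$ shows that $H^{[2]}$ and its derivative are $O(e^{t/2})$. Therefore,
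$$G_2'=e^{-t}\big(\gamma+H+\partial_tH^{[2]}-H^{[2]}\big)$$
is integrable and bounded by $C$.

The Fourier–Stieltjes transform of $G_1-G_2$ is $i\omega(\hat H-\hat H^{[2]})(1+i\omega)$. Lemma 2.2 with $\Omega=\varepsilon^{-3}$ and Proposition 4.2 give $|H(t)-H^{[2]}(t)|\le Ce^t\varepsilon^3$. Divide by $t$. ∎

### 4.3 The arithmetic term

From now on, fix $x>0$, $t>0$, and $\theta\ge0$, and write
$$\kappa=\frac{x\,g(x,t)}{2t}=\frac12\,\partial_t\psi_D(x,t)>0.$$
The *span* $h(F)$ is the largest $h>0$ for which $F$ is concentrated on $h\mathbb Z$. If there is none, set $h(F)=0$. Let
$$B_2(\vartheta)=\{\vartheta\}^2-\{\vartheta\}+\frac16=\frac1{2\pi^2}\sum_{j\ne0}\frac{e^{2\pi ij\vartheta}}{j^2},$$
in which $\{\vartheta\}$ is the fractional part. Its maximum is $B_2(0)=1/6$, and its minimum is $B_2(1/2)=-1/12$. Periodic terms of this kind are classical for sums of lattice variables [10, 12].

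For the extremal problem, we must let the claim distribution vary with $n$.

**Proposition 4.3.** *Suppose the laws $F_n$ have common first and second moments and bounded sixth moments, and that they converge weakly to $F$. Put $h=h(F)$. In the $n$-scaled model built from $F_n$, let $\Delta_n=n(\psi_n-\psi_n^{[2]})$, and let $Z_n$ be $\sqrt n$ times the surplus at time $t$.*

*(a) $-\kappa h^2/12\le\liminf\Delta_n\le\limsup\Delta_n\le\kappa h^2/6$.*

*(b) Suppose $h>0$, and suppose that, for some $\vartheta$ and some $\varepsilon_n\to0$,*
$$\mathbb P\big(\operatorname{dist}(Z_n/h,\vartheta+\mathbb Z)>\varepsilon_n\big)=o(n^{-1/2}).$$
*Then $\Delta_n\to\kappa h^2B_2(\vartheta)$.*

*Proof.* By Theorem 4.2,
$$\Delta_n=-\frac xt\,n\big(\chi_n-\chi_n^{[2]}\big)+O(n^{-1/2}).$$
The quantity $\chi_n^{[2]}$ is the integral of $\max(-y,0)$ against the second-order Edgeworth measure, which has the same mean as the surplus. Fix a small $\delta>0$. By Taylor's theorem, the two characteristic functions differ by at most $Cn^{-3/2}|\xi|^5e^{-\xi^2/C}$ for $|\xi|\le\delta\sqrt n$. The identity
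$$\max(-y,0)=-\frac y2+\frac1{2\pi}\int\frac{1-\cos\xi y}{\xi^2}\,d\xi$$
and the substitution $\xi=\sqrt n\,\eta$ then give
$$\Delta_n=\frac xt\int_{|\eta|>\delta}\frac{\mu_n(d\eta)}{\eta^2}+O(n^{-1/2}),\qquad\mu_n(d\eta)=\frac{\sqrt n}{2\pi}\,\mathbb Ee^{i\eta Z_n}\,d\eta.\tag{4.12}$$

By Lemma 2.1(b), the total variation of $\mu_n$ on unit intervals is uniformly bounded. Pass to a subsequence along which $\mu_n$ converges vaguely. Since
$$|\mathbb Ee^{i\eta Z_n}|=\exp\Big(-n\lambda t\int(1-\cos\eta y)\,F_n(dy)\Big),$$
the limit is concentrated on the points at which the characteristic function of $F$ equals $1$. If $h=0$, the only such point is $0$, and $\Delta_n\to0$.

If $h>0$, the limit has masses $a_j$ at the points $2\pi j/h$. Take $\delta<\pi/h$. The Taylor estimate above gives $a_0=g(x,t)$. Let $f\ge0$ be the Fejér density whose Fourier transform is supported on $[-\delta,\delta]$. For every non-negative trigonometric polynomial $P(y)=\sum P_je^{2\pi ijy/h}$,
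$$0\le\sqrt n\,\mathbb E\big(P(Z_n)f(Z_n)\big)\longrightarrow\sum P_ja_j.\tag{4.13}$$
By Herglotz's theorem, $a_j=g(x,t)\int e^{2\pi iju}\nu(du)$ for a probability measure $\nu$ on $\mathbb R/\mathbb Z$. Then (4.12) gives
$$\Delta_n\to\kappa h^2\int B_2\,d\nu,$$
which proves (a).

For (b), take $P(y)=1-\cos2\pi(y/h-\vartheta)$. Since $f$ and $\sqrt n\,\mathbb Ef(Z_n)$ are bounded, the limit in (4.13) is $0$. Hence $\nu$ is the point mass at $\vartheta$. ∎

**Corollary 4.1.** *Let $F$ have a finite sixth moment and span $h$. For fixed $x>0$, $t>0$, and $\theta\ge0$,*
$$\psi_n(x,t)=\psi_D+\frac{\alpha\psi_{(1)}}{\sqrt n}+\frac1n\Big[\alpha^2\psi_{(2)}+\beta\psi_{(3)}+\kappa h^2B_2\Big(\frac{\sqrt n\,(x+c_nt)}h\Big)\Big]+o\Big(\frac1n\Big),$$
*in which the periodic term is absent if $h=0$.*

*Proof.* If $h=0$, use part (a). If $h>0$, then $Z_n\in\sqrt n(x+c_nt)+h\mathbb Z$. Apply part (b) along subsequences on which the argument of $B_2$ converges modulo $1$. ∎

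## 5. Extremal claim distributions

Fix $b<\infty$ and $m\ge2$. Let $\mathcal F_m$ be the set of laws on $[0,b]$ whose first $m$ moments equal a given vector. We assume that this vector lies in the interior of the set of all possible moment vectors. The class $\mathcal F_m$ is weakly compact. We write $\psi_n(F)$ for the scaled probability of ruin at the fixed point $(x,t)$.

The next lemma shows that a very small perturbation within the class can give the periodic term any phase.

**Lemma 5.1.** *Let $F\in\mathcal F_m$ have span $h>0$, and let $\vartheta\in\mathbb R$. There are laws $F_n\in\mathcal F_m$ that converge weakly to $F$, satisfy $\alpha(F_n)=\alpha(F)+O(1/n)$, and satisfy the hypothesis of Proposition 4.3(b).*

*Proof.* Let $S$ be the finite support of $F$, and put $S'=S\setminus\{b\}$. As in Karlin and Studden [16],
$$I:=2\,|S\cap(0,b)|+|S\cap\{0,b\}|\ge m+1.$$
Indeed, there is a polynomial of degree $I$ that is non-negative on $[0,b]$ and vanishes on $S$. If $I\le m$, this would put the moment vector on the boundary.

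We claim that there are real numbers $u_y$, for $y\in S\cup\{0\}$, and $e_y$, for $y\in S'$, such that
$$\sum e_y\ne0,\qquad\sum u_yP(y)+\sum e_yP'(y)=0\quad\text{whenever }\deg P\le m.\tag{5.1}$$
If not, linear algebra provides a polynomial $P$ of degree at most $m$ with $P=0$ on $S\cup\{0\}$ and $P'=1$ on $S'$. Such a polynomial has a further zero between any two consecutive points of $S'$. It therefore has at least $|S\cup\{0\}|+|S'|-1=I>m$ zeros, a contradiction.

By changing all signs if necessary, arrange that $u_0\ge0$ if $0\notin S$, and that $e_0\ge0$ if $0\in S$.

Let $s_n\ge0$ be a bounded sequence. Give each $y\in S\cup\{0\}$ the mass $F\{y\}+s_nu_y/n$, and move each atom $y\in S'$ by $s_ne_y/(nF\{y\})$. For large $n$, this is a law on $[0,b]$. By (5.1), its first $m$ moments are within $O(n^{-2})$ of the prescribed ones. Because the moment vector is interior, we can restore it exactly by mixing in another law with weight $O(n^{-2})$. Call the result $F_n$.

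With probability $1-O(1/n)$, no claim before time $t$ comes from this last component. On that event, $Z_n$ is congruent modulo $h$ to $\sqrt n(x+c_nt)$ minus the total displacement of the claims. The total displacement has mean $s_n\lambda t\sum e_y+O(1/n)$ and variance $O(1/n)$. Since $\sum e_y\ne0$, we can choose a bounded $s_n\ge0$ with
$$\sqrt n(x+c_nt)-s_n\lambda t\sum e_y\in h(\vartheta+\mathbb Z).$$
Chebyshev's inequality gives the required hypothesis with $\varepsilon_n=n^{-1/8}$. ∎

Let $a^+$ and $a^-$ be the maximum and minimum of $\alpha(F)\psi_{(1)}$ over $\mathcal F_m$. Let $\mathcal F^+$ and $\mathcal F^-$ be the sets on which they are attained. Put $\Gamma(F)=\alpha(F)^2\psi_{(2)}+\beta(F)\psi_{(3)}$.

**Theorem 5.1.** *For fixed $x>0$, $t>0$, and $\theta\ge0$, and for a class $\mathcal F_m$ as above,*
$$\sup_{F\in\mathcal F_m}\psi_n(F)=\psi_D+\frac{a^+}{\sqrt n}+\frac1n\max_{F\in\mathcal F^+}\Big[\Gamma(F)+\frac{\kappa\,h(F)^2}6\Big]+o\Big(\frac1n\Big),$$
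$$\inf_{F\in\mathcal F_m}\psi_n(F)=\psi_D+\frac{a^-}{\sqrt n}+\frac1n\min_{F\in\mathcal F^-}\Big[\Gamma(F)-\frac{\kappa\,h(F)^2}{12}\Big]+o\Big(\frac1n\Big).$$
*If $\psi_n(F_n)$ is within $o(1/n)$ of the supremum (infimum), then every weak limit point of $F_n$ attains the displayed maximum (minimum).*

*In particular, let $m\ge4$, and let $h_*$ be the largest span of a law in $\mathcal F_m$. Then $h_*>0$, all these limit points have span $h_*$, and*
$$\lim_{n\to\infty}n\Big(\sup_{F\in\mathcal F_m}\psi_n(F)-\inf_{F\in\mathcal F_m}\psi_n(F)\Big)=\frac{\kappa h_*^2}4.\tag{5.2}$$

*Proof.* Let $U_n=n\big(\sup_F\psi_n(F)-\psi_D-a^+/\sqrt n\big)$, and let $U$ be the supremum of $\Gamma+\kappa h^2/6$ over $\mathcal F^+$.

Take $F\in\mathcal F^+$. If $h(F)=0$, use $F$ itself. Otherwise, use the laws of Lemma 5.1 with $\vartheta=0$. In both cases, Proposition 4.3 gives
$$\liminf U_n\ge\Gamma(F)+\kappa h(F)^2/6.$$
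Thus, $\liminf U_n\ge U$.

Conversely, let $\psi_n(F_n)$ be within $o(1/n)$ of the supremum, and suppose $F_n$ converges to $F$ along a subsequence. Theorem 4.1 implies $\alpha(F_n)\psi_{(1)}\to a^+$, so $F\in\mathcal F^+$. Since $\alpha(F_n)\psi_{(1)}\le a^+$, Proposition 4.3(a) gives, along the subsequence,
$$\limsup U_n\le\Gamma(F)+\kappa h(F)^2/6\le U.$$
By compactness, $U_n\to U$, and every such $F$ attains $U$. The proof for the infimum is the same, with $\vartheta=1/2$.

If $m\ge4$, then $\alpha$ and $\Gamma$ are constant on $\mathcal F_m$, which gives (5.2). Finally, the moment vectors of laws on the grid $(b/j)\mathbb Z\cap[0,b]$ form convex sets that converge to the whole moment space as $j\to\infty$. They eventually contain any given interior point, so $h_*>0$. ∎

**Remark 5.1.** An approximation that depends on $F$ only through $m$ moments is constant on $\mathcal F_m$. For $m\ge4$, (5.2) shows that its largest error on the class is at least $(\kappa h_*^2/8+o(1))/n$. The obstruction also occurs for fixed distributions: apply Corollary 4.1 to a lattice law and a non-lattice law with the same $m$ moments. Thus, no finite number of further moments improves the order in Theorem 4.1.

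**Remark 5.2.** The case $m=2$ is Schmitter's problem with a finite horizon. Let the mean be $\mu$ and the variance $\sigma^2$. The third moment is largest for the law on $\{\mu-\sigma^2/(b-\mu),\,b\}$ and smallest for the law on $\{0,\,\mu+\sigma^2/\mu\}$; see [16]. By Theorem 4.1, the first law is within $Cb^2/x^2$ of the worst case wherever (3.1) is non-negative, and the second is within $Cb^2/x^2$ of it elsewhere. This statement needs no scaling and holds for all $x>0$, $t>0$, and $\theta\ge0$.

**Example 5.1.** Let $b=4$, and prescribe the first four moments $2$, $5$, $14$, and $85/2$ of the binomial distribution with parameters $4$ and $1/2$. A law in this class with span $h>1$ is concentrated on $\{0,h,2h,3h\}$. Hence
$$0=\mathbb E\big(Y(Y-h)(Y-2h)(Y-3h)\big)=-\big(h-\tfrac54\big)\big(12h^2-40h+34\big).$$
The quadratic factor has no real zero. Therefore, $h_*=5/4$, and it is attained only by the law with masses $0.072$, $0.384$, $0.416$, and $0.128$ at $0$, $1.25$, $2.5$, and $3.75$.

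For every fixed $x>0$, $t>0$, and $\theta\ge0$, both the worst and the best claim distributions converge to this one law. The two principal representations have three atoms each, and neither is extremal at order $1/n$.

## 6. Summary and future research

For claims with four moments, the first three determine the finite-time probability of ruin up to $C\ell^2/x^2$, for every horizon and every non-negative loading (Theorem 4.1). With six moments and on the diffusion scale, the part of the next term that moments do not capture is a multiple of the error in one stop-loss premium (Theorem 4.2). For bounded claims, this determines the extreme ruin probabilities over an interior moment class up to $o(1/n)$, and it identifies the limits of extremal distributions (Theorem 5.1).

We have not computed the constants in Theorems 4.1 and 4.2, and we have not identified the exact extremal distributions for a fixed $n$. Both questions remain open here. It would also be useful to know whether the link with the stop-loss premium persists under dynamic reinsurance or a dividend barrier, for which the transform (2.1) no longer applies.

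## Appendix A. The transform of $\psi_{(1)}$

The Laplace transform of $g$ in $t$ is $e^{-rx}/w$. Differentiating in $q$ shows that $\partial_t\psi_D=xg/t$ has transform $e^{-rx}$. From $r^2=\gamma r+q$ and $rp_0=q$, we obtain
$$\frac{r^3}{qw}=\gamma^2\Big(\frac1q-\frac1{rw}\Big)+\frac{\gamma+r}w.$$
Also, $e^{-rx}/(rw)$ is the transform of $Q\big((x+\gamma t)/\sqrt{2t}\big)$. Hence $v_1/q$ is the Laplace transform of
$$\gamma^2x\,e^{-\gamma x}Q\Big(\frac{x-\gamma t}{\sqrt{2t}}\Big)+x(\gamma-\partial_x)g+\partial_x\psi_D,$$
which equals (3.1).

The form of $v_1$ also gives $\partial_t\psi_{(1)}=\partial_x(xg/t)-x\,\partial_x^3g$. The bounds (3.2), and the integrability of $\partial_t\psi_{(1)}$ in $t$, follow from these formulas and from
$$g\le t^{-1/2}e^{-x^2/(4t)-\gamma x/2},\qquad|\partial_x^jg|\le Ct^{-(j+1)/2}e^{-x^2/(8t)}\quad(j\le3).$$

## Appendix B. The low-frequency expansion in Proposition 4.2

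Assume (4.8), $\operatorname{Re}q\ge1/2$, and $|q|\le2\Lambda^{3/2}$. Then $|r|\ge1/\sqrt2$ and $|w|\ge\sqrt2$. We write $\simeq$ for equality up to $O(\varepsilon^3|q|^C)$.

We have $\alpha=O(\varepsilon)$ and $\beta=O(\varepsilon^2)$. The difference between $\Psi$ and its Taylor polynomial of degree four has $j$th derivative $O(\varepsilon^3|s|^{5-j})$ for $|s|\le\Lambda^2$ and $j\le5$. By Rouché's theorem, $\Psi-q$ has simple roots within $O(\varepsilon|q|^C)$ of $-r$ and of $p_0$. By Lemma 4.1, these are $z$ and $\Phi$. Substitution in $\Psi(z)=q$ gives
$$z\simeq-r+\frac{\alpha r^3}w+\frac{\beta r^4}w+\alpha^2\Big(\frac{r^6}{w^3}-\frac{3r^5}{w^2}\Big).$$
Because $\Psi[0,z,\Phi]=-q/(z\Phi)$,
$$\begin{aligned}qR&=1-z\,\frac{\Psi[0,z,z,\Phi]}{\Psi[z,z,\Phi]}\simeq1+\alpha z+(\alpha^2-\beta)\,z(2z+\Phi)\\&\simeq1-\alpha r+\frac{\alpha^2r^3}w+(\alpha^2-\beta)\,r(r+\gamma).\end{aligned}$$
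Multiplying by $e^z$ gives
$$qRe^z=v_0+\alpha v_1+\alpha^2v_2+\beta v_3+O\big(\varepsilon^3|q|^Ce^{-\operatorname{Re}r}\big).$$
After division by $q$, Cauchy's estimate on discs of radius $1/2$ lets us differentiate this relation at $q=1+i\omega$ for $|\omega|\le\Lambda^{3/2}$.

The residue in (4.10) is an integral over the circle $|s+r|=1/4$. On that circle, put $D_0=q-\gamma s-s^2$. Then $|D_0|\ge1/4$, and
$$\frac1{q-\Psi(s)}\simeq\frac1{D_0}+\frac{-\alpha s^3+\beta s^4}{D_0^2}+\frac{\alpha^2s^6}{D_0^3}.$$
The residue at $-r$ of $e^s/s^2$ times the right side is exactly the Laplace transform of $\chi^{[2]}$. Adding the two expansions gives the estimate used in Step 2.

## References

1. H. Albrecher and J. C. Araujo-Acuna (2022). On the randomized Schmitter problem. *Methodology and Computing in Applied Probability* 24.
2. S. Asmussen (1984). Approximations for the probability of ruin within finite time. *Scandinavian Actuarial Journal*, 31–57.
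3. S. Asmussen and H. Albrecher (2010). *Ruin Probabilities*, 2nd ed. World Scientific.
4. J. Blanchet and P. Glynn (2006). Complete corrected diffusion approximations for the maximum of a random walk. *Annals of Applied Probability* 16, 951–983.
5. A. A. Borovkov (1962). New limit theorems in boundary problems for sums of independent terms. *Sibirskii Matematicheskii Zhurnal* 3.
6. P. Brockett, M. Goovaerts, and G. Taylor (1991). The Schmitter problem. *ASTIN Bulletin* 21, 129–132.
7. A. Cohen and V. R. Young (2020). Rate of convergence of the probability of ruin in the Cramér–Lundberg model to its diffusion approximation. *Insurance: Mathematics and Economics* 93, 333–340.
8. D. Denisov, A. Tarasov, and V. Wachtel (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.
9. F. De Vylder, M. Goovaerts, and E. Marceau (1997). The bi-atomic extremal solution of Schmitter's problem. *Insurance: Mathematics and Economics* 20, 59–78.
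10. C.-G. Esseen (1945). Fourier analysis of distribution functions. *Acta Mathematica* 77, 1–125.
11. W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
12. B. V. Gnedenko and A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.
13. J. Grandell (1977). A class of approximations of ruin probabilities. *Scandinavian Actuarial Journal*, Supplement, 37–52.
14. D. L. Iglehart (1969). Diffusion approximations in collective risk theory. *Journal of Applied Probability* 6, 285–292.
15. R. Kaas (1991). The Schmitter problem and a related problem: a partial solution. *ASTIN Bulletin* 21, 133–146.
16. S. Karlin and W. J. Studden (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.
17. A. E. Kyprianou (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer.
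18. V. K. Malinovskii and K. V. Malinovskii (2017). Generalized inverse Gaussian distributions and the time of first level crossing. arXiv preprint.
19. S. V. Nagaev (1970). On the speed of convergence in a boundary problem, I and II. *Theory of Probability and Its Applications* 15.
20. S. V. Nagaev (1970). Asymptotic expansions for the distribution function of the maximum of sums of independent identically distributed random variables. *Siberian Mathematical Journal* 11.
21. V. V. Petrov (1975). *Sums of Independent Random Variables*. Springer.
22. D. Si
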